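# Supporting Hyperplanes as Exact Fields: The Hamilton–Jacobi–Bellman Condition for Control Problems with Borel Data

Claude

*Autonomous unpublished manuscript*

We study relaxed control problems in a cube whose dynamics, cost and constraints are only Borel measurable, the running cost exceeding some linear function of the velocity. When departures from the dynamics are penalized, the value is certified by a single bounded Borel vector field. This field is exact along every absolutely continuous curve and satisfies the Hamilton–Jacobi–Bellman inequality at every point. It characterizes the optimal processes when the penalty is exact, and this condition is necessary for such a certificate.

## 1. Introduction

Lewis [12] obtained a dynamic programming condition for optimality from a hyperplane supporting a convex function on a space of boundaries. His data are continuous, his control set is compact, and he assumes a Lipschitz sensitivity hypothesis. The hyperplane is represented by a sequence of $C^1$ subsolutions of the Hamilton–Jacobi–Bellman equation, converging to a Lipschitz function and becoming tight along an optimal trajectory. Vinter [16] later identified the weakest hypothesis, strong calmness, under which a Lipschitz verification function exists.

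Here we remove continuity from the data and the sequence from the conclusion. The dynamics, the cost, and the state and control constraints are Borel, subject only to the lower bound (2.1). The hyperplane is represented by one bounded Borel vector field, whose line integrals are independent of the path and which obeys the Hamilton–Jacobi–Bellman inequality without an exceptional set. With no sensitivity hypothesis, such a field certifies the value of a penalized problem (Theorem 4.1). Under a calmness condition, which is also necessary, it gives a pointwise characterization of all optimal processes (Theorem 4.2).

Every problem for which the conclusion of Lewis's theorem holds is calm, and for continuous data we recover his sequence with convergence along every curve. For Borel data no such sequence need exist, since the best bound given by smooth subsolutions can lie strictly below the value.

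The main new step is a closure theorem for exact fields (Theorem 3.6). It turns the dual problem into a capacity on sets of constraints, so that Choquet's theorem reduces Borel data to compact data.

## 2. Problem Formulation and Existing Results

Let $A\subset\mathbb R^d$ be a compact cube, $\Gamma\subset A$ a nonempty set, $\Omega$ a Polish space and $U\subset A\times\Omega$ a Borel set. The sections $U(y)$ may be empty, so state constraints are included. Let $g:U\to\mathbb R^d$ and $l:U\to\mathbb R$ be Borel functions. Our standing assumption is that, for some $p_*\in\mathbb R^d$,
$$p_*\cdot g(y,u)<l(y,u)\qquad\text{for all }(y,u)\in U. \tag{2.1}$$

A *curve* is an absolutely continuous map of a compact interval into $A$. A *process* consists of a curve $y:[0,T]\to A$ and a measurable family of probability measures $\mu_s$ on $\Omega$. For almost every $s$ we require that $\mu_s(U(y(s)))=1$, that $g(y(s),\cdot)$ be $\mu_s$-integrable, and that
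$$\dot y(s)=\int g(y(s),u)\,d\mu_s(u). \tag{2.2}$$
The process is *admissible from* $y_0$ if $y(0)=y_0$ and $y(T)\in\Gamma$, the duration $T\ge0$ being free. By (2.1) its cost
$$J=\int_0^T\!\!\int l(y(s),u)\,d\mu_s(u)\,ds \tag{2.3}$$
is defined in $(-\infty,\infty]$. The infimum of $J$ over processes admissible from $y_0$ is $V(y_0)$.

Time-dependent problems have $y=(x,t)$ and $g=(f,1)$. For these, (2.1) holds whenever $l$ is bounded below, with $p_*=(0,\inf l-1)$. In [12], moreover, $U=A\times\Omega$, the sets $\Omega$ and $\Gamma$ are compact, and $f$ and $l$ are continuous. Put
$$\Phi=\{\phi\in C^1(A):\ \nabla\phi\cdot g\le l\text{ on }U,\ \ \phi\ge0\text{ on }\Gamma\}. \tag{2.4}$$
Theorems 4.9 and 4.10 of [12] assume that $\Gamma$ is reachable and that the optimal cost between two points is Lipschitz on its domain. They assert that some sequence $\psi^i\in\Phi$ converges to a Lipschitz function $\psi$ with $-\psi(y_0)=V(y_0)$. An admissible process is then optimal exactly when $\int(l-\nabla\psi^i\cdot g)\,d\mu_s\to0$ in $L^1$ and $\psi(y(T))=0$.

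The formula $V(y_0)=\sup_\Phi(-\phi(y_0))$ is due to Vinter and Lewis [18]. Vinter [17] extended it under semicontinuity hypotheses. Lipschitz verification functions are the subject of [16] and of Clarke and Vinter [5]. For measurable data, Dal Maso and Frankowska [7] study Borel Lagrangians through contingent derivatives, and Camilli and Siconolfi [4] develop a notion of solution that disregards Lebesgue null sets. We know of no earlier dual attainment theorem, with a pointwise linear certificate, for Borel control problems.

Fix $K>|p_*|$, and let $B_r$ denote the closed ball of radius $r$ about the origin. Set
$$Z=\{(y,v,c)\in A\times\mathbb R^d\times\mathbb R:\ p_*\cdot v<c\}.$$
A point of $Z$ means that velocity $v$ is available at $y$ at running cost $c$. For $E\subset Z$ define
$$C_E(y)=\{p\in B_K:\ p\cdot v\le c\text{ whenever }(y,v,c)\in E\}. \tag{2.5}$$
This compact convex set contains $p_*$. Its support function is
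$$L_E(y,v)=\inf\Big\{\sum_ja_jc_j+K\Big|v-\sum_ja_jv_j\Big|:\ a_j\ge0,\ (y,v_j,c_j)\in E\Big\}, \tag{2.6}$$
where the sums are finite and may be empty. Indeed, the right side is sublinear in $v$, lies between $p_*\cdot v$ and $K|v|$, and has $C_E(y)$ as its set of linear minorants. If $E$ is analytic, so are the sets $\{L_E<\alpha\}$, and hence $L_E$ is universally measurable.

The control problem corresponds to the analytic set
$$E_0=\{(y,g(y,u),l(y,u)):(y,u)\in U\}.$$
We write $C_K$ and $L_K$ for $C_{E_0}$ and $L_{E_0}$. The penalized value is
$$V_K(y)=\inf\Big\{\int L_K(\gamma,\dot\gamma)\,ds:\ \gamma\text{ a curve from }y\text{ to }\Gamma\Big\}. \tag{2.7}$$
Thus any motion is allowed, at the price $K$ per unit of departure from the dynamics. The function $V_K$ is finite and nondecreasing in $K$. Along any process $L_K(y,\dot y)\le\int l\,d\mu_s$, so $V_K\le V$.

**Definition 2.8.** The problem is *calm at $y_0$*, with constant $K$, if $V_K(y_0)=V(y_0)$.

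*Remarks.* (i) This is a parametric form of the strong calmness of [16]. The penalty is modelled on [12, Definition 3.9].

(ii) In [12] the sensitivity hypothesis is used to infer that the least cost $q(\rho)$ of a flow is Lipschitz in its boundary $\rho$. That inference fails in general. Take $f=u$ in the unit disc and $l=|u|^2$. The two-point cost $|x_1-x_0|^2/(t_1-t_0)$ is Lipschitz on its domain. Move unit masses from $a,b$ at time $0$ to $b,c$ at time $1$, where $|a-b|=|b-c|=1$. The least cost is $1$ if $|a-c|=1$, and $2$ if $|a-c|>1$. We therefore work with Definition 2.8. Proposition 4.5 shows that nothing is lost by doing so.

## 3. Exact Fields and a Capacity

Open sets and differentiability are understood relative to $A$. We write $\|\cdot\|$ for the supremum norm on $A$, and $\Delta_\gamma\psi$ for the increment of $\psi$ along a curve $\gamma$. A bounded Borel map $p:A\to\mathbb R^d$ is an *exact field* with *potential* $\psi$ if
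$$\Delta_\gamma\psi=\int p(\gamma)\cdot\dot\gamma\,ds\qquad\text{for every curve }\gamma. \tag{3.1}$$
Equivalently, $\psi$ is Lipschitz and $(\psi\circ\gamma)'=p(\gamma)\cdot\dot\gamma$ almost everywhere along every curve. If $|p|\le K$, then $\psi$ is $K$-Lipschitz.

Let $F(y,\cdot)$ be the support function of a compact convex set $C(y)$, these sets being uniformly bounded and $F$ universally measurable. We say that $\psi$ is *dominated by $F$* if $\Delta_\gamma\psi\le\int F(\gamma,\dot\gamma)\,ds$ for every curve. Domination passes to uniform limits. It is equivalent to $\psi$ being Lipschitz with $(\psi\circ\gamma)'\le F(\gamma,\dot\gamma)$ almost everywhere along every curve. Fubini's theorem, applied to lines in countably many directions, then gives $\nabla\psi(y)\in C(y)$ for almost every $y$.

For a fixed compact convex set $C$ with support function $\sigma_C$, a Lipschitz function $\psi$ is *$C$-dominated on* a Borel set $S$ if $(\psi\circ\gamma)'\le\sigma_C(\dot\gamma)$ almost everywhere on $\gamma^{-1}(S)$, for every curve $\gamma$.

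Fix a smooth probability density $\kappa$ supported in the interior of $A$. For Lipschitz $\phi$ and $0<\varepsilon<1$ put
$$M_\varepsilon\phi(y)=\frac1{1-\varepsilon}\int\phi((1-\varepsilon)y+\varepsilon z)\,\kappa(z)\,dz. \tag{3.2}$$
These functions are smooth and tend uniformly to $\phi$ as $\varepsilon\to0$. The vector $\nabla M_\varepsilon\phi(y)$ is an absolutely continuous average of values of $\nabla\phi$ within distance $\varepsilon\operatorname{diam}A$ of $y$.

The *core* of a bounded sequence in $\mathbb R^d$ is
$$\operatorname{core}(a_k)=\bigcap_m\overline{\operatorname{co}}\{a_k:k\ge m\}=\{a:\ a\cdot v\le\limsup_k a_k\cdot v\text{ for all }v\}.$$
It is compact and convex, and contains all cluster points of the sequence. If $a_k\cdot v$ converges, its limit equals $a\cdot v$ for every $a$ in the core.

The following three lemmas are proved in Appendices I, II and III.

**Lemma 3.3.** *Let $\phi_k\in C^1(A)$ have uniformly bounded gradients and converge uniformly to $\psi$. There is a subsequence whose arithmetic means $\psi^N$ satisfy*
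$$\nabla\psi^N(\gamma)\cdot\dot\gamma\to(\psi\circ\gamma)'$$
*almost everywhere along every curve. The point of least norm in $\operatorname{core}(\nabla\psi^N(y))$ defines an exact field with potential $\psi$, of Baire class at most two.*

**Lemma 3.4.** *Let $E\subset Z$ be compact and let $\psi$ be dominated by $L_E$. Then $\psi$ is a uniform limit of smooth functions $\phi$ such that $|\nabla\phi|\le K$ and $\nabla\phi(y)\cdot v<c$ for all $(y,v,c)\in E$.*

**Lemma 3.5.** *Let $C\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $S\subset A$. Suppose that $\psi$ is the uniform limit of functions $\psi_k$ with a common Lipschitz constant, each $C$-dominated on a $\sigma$-compact set $S_k\supset S$. Then $\psi$ is the potential of an exact field that maps $S$ into $C$.*

*Remarks.* Lemma 3.3 is a version of Komlós's theorem [11] in which one subsequence serves all curves. We claim no novelty for the bare existence of an exact field with a given Lipschitz potential. It is implicit in the theory of differentiation along subspaces of Alberti, Csörnyei and Preiss [1] and Alberti and Marchese [2]; see also [3]. Our concern is to make the field obey prescribed constraints at every point.

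The subspace field in the next proof is suggested by the tangent fields of [1, 2]. The approximation in Appendix III is akin to their width functions, and to Máthé's announced work on the width of Borel sets, which we do not use. Under the continuum hypothesis, Mokobodzki's medial limits [13] would give a universally measurable version of the next theorem. We obtain a Borel field without additional axioms.

We use the Arsenin–Kunugui theorem [9, 18.18]: a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection, and admits a Borel selection over that projection.

**Theorem 3.6.** *Let $p_k$ be exact fields with $|p_k|\le K$, whose potentials $\psi_k$ converge uniformly to $\psi$. Then $\psi$ is the potential of an exact field $p$ such that*
$$p(y)\in D(y):=\operatorname{core}(p_k(y))\qquad\text{for every }y\in A.$$

*Proof.* By (3.2) and Lemma 3.3, for each $k$ there are smooth functions $\psi_k^N$ with $|\nabla\psi_k^N|\le K$ such that, as $N\to\infty$,
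$$\nabla\psi_k^N(\gamma)\cdot\dot\gamma\to(\psi_k\circ\gamma)'=p_k(\gamma)\cdot\dot\gamma$$
almost everywhere along every curve.

Let $C$ range over the convex polytopes with rational vertices and nonempty interior. The set
$$S_{k,C}=\{y:\ \nabla\psi_k^N(y)\in C\text{ for all large }N\}$$
is $\sigma$-compact, and $\psi_k$ is $C$-dominated on it. For each $C$ and $m$, Lemma 3.5 gives an exact field with potential $\psi$ that maps $\bigcap_{k\ge m}S_{k,C}$ into $C$. List these countably many fields as $q_1,q_2,\dots$.

Let $\tau(y)$ be the linear subspace of vectors $v$ satisfying
$$\lim_N(\nabla\psi_k^N(y)-p_k(y))\cdot v=0\ \text{ for all }k,\qquad (q_i(y)-q_1(y))\cdot v=0\ \text{ for all }i.$$
The graph of $\tau$ is Borel. Since there are only countably many conditions, every curve has $\dot\gamma\in\tau(\gamma)$ almost everywhere.

We claim that $D(y)$ meets $q_1(y)+\tau(y)^\perp$ for every $y$. Fix $y$ and $\varepsilon>0$, and choose $m$ so that $p_k(y)\in D(y)+B_\varepsilon$ for $k\ge m$. For such $k$, every cluster point of $(\nabla\psi_k^N(y))_N$ differs from $p_k(y)$ by an element of $\tau(y)^\perp$. It therefore lies in the compact convex set
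$$P=(D(y)+B_\varepsilon+\tau(y)^\perp)\cap B_K.$$
Choose a rational polytope with $P\subset\operatorname{int}C$ and $C\subset P+B_\varepsilon$. Then $y\in S_{k,C}$ for all $k\ge m$, so $q_i(y)\in C$ for some $i$. As $q_i(y)-q_1(y)\in\tau(y)^\perp$, we obtain
$$q_1(y)\in D(y)+\tau(y)^\perp+B_{2\varepsilon}.$$
The set $D(y)+\tau(y)^\perp$ is closed, so the claim follows.

The graph of $D$ is Borel. So is the set of pairs $(y,a)$ with $a-q_1(y)\notin\tau(y)^\perp$. Indeed, it is the projection of
$$\{(y,a,v):\ v\in\tau(y),\ (a-q_1(y))\cdot v\ne0\},$$
a Borel set whose sections in $v$ are $\sigma$-compact. Hence the nonempty compact sets $D(y)\cap(q_1(y)+\tau(y)^\perp)$ have a Borel graph, and so a Borel selection $p$. Along every curve,
$$p(\gamma)\cdot\dot\gamma=q_1(\gamma)\cdot\dot\gamma=(\psi\circ\gamma)'$$
almost everywhere. ∎

Recall Choquet's theorem [9, 30.1 and 30.13]. Let $I$ be a finite nonnegative function on the subsets of a Polish space. Suppose that $I$ is monotone and continuous along increasing sequences. Suppose also that every compact set with $I<r$ has an open neighbourhood with $I<r$. Then, for analytic $E$, the number $I(E)$ is the supremum of $I$ over the compact subsets of $E$. The idea of using this theorem to extend a duality to Borel data is due to Kellerer [10], in the setting of marginal problems.

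**Theorem 3.7.** *Let $E\subset Z$ be analytic. A function $\psi$ is dominated by $L_E$ if and only if it is the potential of an exact field $p$ with $p(y)\in C_E(y)$ for every $y\in A$.*

*Proof.* The existence of such a field plainly implies domination. Conversely, let $\psi$ be dominated by $L_E$. For an arbitrary set $H\subset Z$, let $\mathcal P(H)$ be the set of potentials of exact fields $p$ with $p(y)\in C_H(y)$ everywhere. Define
$$I(H)=\inf\{\|\phi-\psi\|:\ \phi\in\mathcal P(H)\}.$$
This function is monotone. It is bounded, because $y\mapsto p_*\cdot y$ belongs to every $\mathcal P(H)$.

Let $H_k$ increase to $H$, and choose $\phi_k\in\mathcal P(H_k)$ with $\|\phi_k-\psi\|\le I(H_k)+1/k$. These functions are uniformly bounded and $K$-Lipschitz, so a subsequence converges uniformly to some $\phi$. Theorem 3.6 gives an exact field with potential $\phi$ whose value at $y$ lies in
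$$\bigcap_mC_{H_m}(y)=C_H(y).$$
Thus $I(H)\le\|\phi-\psi\|\le\lim I(H_k)$, and $I$ is continuous along increasing sequences. Taking $H_k=H$ shows also that the infimum defining $I(H)$ is attained.

Let $H$ be compact with $I(H)<r$. Every member of $\mathcal P(H)$ is dominated by $L_H$. Lemma 3.4 therefore gives a smooth $\phi$ with $\|\phi-\psi\|<r$ and $|\nabla\phi|\le K$ such that the open set
$$O=\{(y,v,c)\in Z:\ \nabla\phi(y)\cdot v<c\}$$
contains $H$. Since $\phi\in\mathcal P(O)$, we have $I(O)<r$. Choquet's theorem thus applies on the Polish space $Z$.

If $H\subset E$ is compact, then $L_H\ge L_E$. So $\psi$ is dominated by $L_H$, and $I(H)=0$ by Lemma 3.4. It follows that $I(E)=0$. As the infimum is attained, $\psi\in\mathcal P(E)$. ∎

## 4. The Optimality Condition

A *verification field* is an exact field $p$, together with a potential $\psi$, such that
$$p(y)\cdot g(y,u)\le l(y,u)\ \text{ for every }(y,u)\in U,\qquad\psi\ge0\text{ on }\Gamma.$$
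The gradient of any member of $\Phi$ is an example.

**Theorem 4.1.** *Let the data be Borel and satisfy (2.1), and let $K>|p_*|$. There is a verification field $p$ with $|p|\le K$ and potential $-V_K$. For every $y_0\in A$,*
$$V_K(y_0)=\max\{-\psi(y_0):\ \psi\text{ is the potential of a verification field bounded by }K\}.$$

*Proof.* Concatenating curves in (2.7) shows that $-V_K$ is dominated by $L_K$. Constant curves show that $-V_K\ge0$ on $\Gamma$. Theorem 3.7, with $E=E_0$, supplies $p$.

Any verification field bounded by $K$ takes its values in $C_K(y)$. Its potential therefore satisfies
$$-\psi(y_0)\le\Delta_\gamma\psi\le\int L_K(\gamma,\dot\gamma)\,ds$$
for each curve $\gamma$ from $y_0$ to $\Gamma$. Hence $-\psi(y_0)\le V_K(y_0)$. ∎

**Theorem 4.2.** *Let the data be Borel and satisfy (2.1). Suppose that the problem is calm at $y_0$ with constant $K$, and let $p$ and $\psi=-V_K$ be as in Theorem 4.1. A process admissible from $y_0$ is optimal if and only if*

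(i) *$p(y(s))\cdot g(y(s),u)=l(y(s),u)$ for $\mu_s$-almost every $u$ and almost every $s$;*

(ii) *$\psi(y(T))=0$.*

*Conversely, if some verification field satisfies* (i) *and* (ii) *along a process admissible from $y_0$, then that process is optimal and the problem is calm at $y_0$.*

*Proof.* For any verification field and any admissible process, (2.2) and (3.1) give
$$J+\psi(y_0)=\int_0^T\!\!\int\big[l(y(s),u)-p(y(s))\cdot g(y(s),u)\big]\,d\mu_s(u)\,ds+\psi(y(T)). \tag{4.3}$$
The integrand and the last term are nonnegative. In the calm case the left side equals $J-V(y_0)$, which proves the first assertion.

For the converse, take $K>|p_*|$ bounding the field. By (4.3) and Theorem 4.1,
$$J=-\psi(y_0)\le V_K(y_0)\le V(y_0)\le J. \qquad ∎$$

The field does not depend on the process, or on the initial point among those that are calm with constant $K$. For controllable systems calmness is automatic, however irregular the data.

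**Corollary 4.4.** *Let the data be Borel, with $g$ bounded and $0<m\le l\le M$. Suppose that $\operatorname{co}\{g(y,u):u\in U(y)\}\supset B_r$ for all $y\in A$, where $r>0$. Then $-V$ is the potential of a verification field bounded by $M/r$. This field characterizes the optimal processes from every initial point by* (i) *and* (ii).

*Proof.* Take $p_*=0$ and $K=M/r$. Every vector $w$ is a nonnegative combination of velocities available at $y$, with total weight $|w|/r$ and cost at most $K|w|$. Hence
$$L_K(y,v)=\inf\Big\{\sum a_jl(y,u_j):\ \sum a_jg(y,u_j)=v,\ a_j\ge0,\ u_j\in U(y)\Big\}.$$

Let $\gamma$ be a curve from $y_0$ to $\Gamma$, parametrized by arc length, and let $0<\varepsilon<1$. Off a null set, $\dot\gamma$ and $L_K(\gamma,\dot\gamma)$ are Borel functions of $s$. The Jankov–von Neumann theorem [9, 18.1] then gives a measurable choice of such sums for $v=\dot\gamma(s)$, with cost within $\varepsilon$ of the infimum.

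The total weight $a(s)=\sum a_j(s)$ lies between $1/\sup|g|$ and $(K+1)/m$. Use $\int a\,ds$ as the new parameter and $a^{-1}\sum a_j\delta_{u_j}$ as the control. This produces an admissible process of cost at most $\int L_K(\gamma,\dot\gamma)\,ds+\varepsilon\operatorname{length}(\gamma)$. Thus $V=V_K$, and Theorems 4.1 and 4.2 apply. ∎

We now compare these results with those of [12].

**Proposition 4.5.** *Let $U=A\times\Omega$ with $\Omega$ compact, and let $g$ and $l$ be continuous. If a Lipschitz function $\psi$ with $-\psi(y_0)=V(y_0)$ is a pointwise limit of members of $\Phi$, then the problem is calm at $y_0$.*

*Proof.* We have $\psi\ge0$ on $\Gamma$, and the increment of $\psi$ along a process is at most its cost. Let $y$ be an interior point at which $\psi$ is differentiable, and let $u\in\Omega$. Peano's theorem gives a $C^1$ trajectory from $y$ with constant control $u$. Hence $\nabla\psi(y)\cdot g(y,u)\le l(y,u)$.

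By uniform continuity, $\nabla M_\varepsilon\psi\cdot g\le l+o(1)$ uniformly on $U$. Also $l-p_*\cdot g$ has a positive minimum. Therefore
$$(1-\theta_\varepsilon)M_\varepsilon\psi+\theta_\varepsilon\,p_*\cdot y+c_\varepsilon\in\Phi$$
for suitable $\theta_\varepsilon,c_\varepsilon\downarrow0$. The gradients of these functions are bounded by any $K>\max(\operatorname{Lip}\psi,|p_*|)$. Theorem 4.1 gives $V_K(y_0)\ge-\psi(y_0)=V(y_0)$. ∎

**Theorem 4.6.** *Let $U$ be compact, let $g$ and $l$ be continuous and satisfy (2.1), and let $K>|p_*|$. The field $p$ of Theorem 4.1 can be chosen of Baire class at most two. There are then smooth $\psi^i\in\Phi$ with $|\nabla\psi^i|\le K$, converging uniformly to $-V_K$, such that*
$$\nabla\psi^i(\gamma)\cdot\dot\gamma\to p(\gamma)\cdot\dot\gamma$$
*almost everywhere along every curve. If the problem is calm at $y_0$ with constant $K$, then along every optimal process from $y_0$ the residual $\int(l-\nabla\psi^i\cdot g)\,d\mu_s$ tends to zero almost everywhere and in every $L^r$ with $r<\infty$.*

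*Proof.* The set $E_0$ is compact. Apply Lemma 3.4 to $-V_K$, and add small constants so that the approximants belong to $\Phi$. Then apply Lemma 3.3. Since $\Phi$ is convex, the means belong to $\Phi$, and the core of their gradients at $y$ lies in $C_K(y)$. The last assertion follows from Theorem 4.2 and bounded convergence. ∎

Two examples show that the form of these results is needed. In both, $y=(x,t)$, $\Omega=[-1,1]$, $U=A\times\Omega$ and $y_0=(0,0)$.

**Example 4.7** (smooth and almost-everywhere subsolutions both fail). Take $A=[-1,1]\times[0,2]$, $g=(u,1)$ and $\Gamma=\{t=2\}$. Let $N\subset[0,2]$ be closed, nowhere dense and of measure one, and put
$$l=1_N(t)+1_{\{x\ne0\}}.$$
Then $V(y_0)=1$. The verification field $p=(0,1_N(t))$, with potential $-\int_t^21_N$, certifies this value.

Every $\phi\in\Phi$ has $\phi_t(0,t)\le0$ off $N$, hence for all $t$. So $-\phi(y_0)\le0$, and no sequence in $\Phi$ certifies the value. On the other hand, the Lipschitz function $-\int_t^2(1+1_N)$ vanishes on $\Gamma$ and satisfies the inequality almost everywhere in $A$. It gives the false lower bound $3$.

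**Example 4.8** (Baire class two is optimal in Theorem 4.6). Take $A=[-2,2]\times[0,4]$ and $\Gamma=[-1,1]\times\{2\}$. Let $\alpha$ be smooth, positive on $(1,2)$ and zero elsewhere. Let $\beta\ge0$ be smooth and supported in $[0,1]$, with integral one. Choose a Borel set $N\subset\mathbb R$ such that both $N$ and its complement meet every interval in positive measure. Put
$$w(x)=\int_0^x1_N,\qquad g=(\beta(t)u,1),\qquad l=\alpha'(t)w(x).$$
Since $\alpha\beta=0$, the cost of any process is the increment of $\alpha w$. Thus the hypotheses of [12] hold, every process admissible from $y_0$ is optimal, and $V(y_0)=0$. The field $(\alpha1_N,\alpha'w)$ certifies this value.

Let $p$ be any verification field with $\psi(y_0)=0$. Each point of the segment $[-1,1]\times\{3/2\}$ lies on an optimal process, so (4.3) forces $\psi=\alpha w$ there. The first component of $p$ therefore equals $\alpha(3/2)1_N(x)$ almost everywhere on the segment. Its restriction to the segment has no point of continuity, so $p$ is not of Baire class one.

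## 5. Extensions

The same method represents supporting hyperplanes at arbitrary boundaries. As in [12, 19], a *generalized flow* is a finite positive measure $\mu$ on $A\times S^{d-1}$. Its boundary $\partial\mu$ is the functional $\phi\mapsto\int\nabla\phi(y)\cdot v\,d\mu$ on $C^1(A)$. The norm $|\rho|$ of a boundary is the infimum of the masses of flows with that boundary, and $\Sigma$ is the completion of the simplicial boundaries in this norm. Put
$$Q_K(\rho)=\inf\Big\{\int L_K\,d\mu:\ \partial\mu=\rho\Big\},\qquad\rho\in\Sigma.$$

We use two known decompositions. First, every $\rho\in\Sigma$ is the boundary of a flow $\sum a_is_i$, where the $s_i$ are segments, $a_i\ge0$ and $\sum a_i\operatorname{length}(s_i)<\infty$ [19, (89.2)]. Second, every divergence-free vector measure supported in $A$ has the form $\int\gamma_\#(\dot\gamma\,ds)\,d\Lambda(\gamma)$, where $\Lambda$ is a finite measure on the $1$-Lipschitz curves $[0,1]\to A$ [14, Theorem A].

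**Theorem 5.1.** *Let the data be Borel and satisfy (2.1), and let $K>|p_*|$. For every $\rho_0\in\Sigma$ there is an exact field $p$, with $p(y)\in C_K(y)$ everywhere, such that*
$$F(\rho)=\int p(y)\cdot v\,d\mu\qquad(\partial\mu=\rho)$$
*is a well-defined continuous linear functional on $\Sigma$, with $F\le Q_K$ and $F(\rho_0)=Q_K(\rho_0)$.*

*Proof.* The function $Q_K$ is finite and sublinear, and $Q_K(\rho)\le K|\rho|$. The Hahn–Banach theorem gives a continuous linear $F\le Q_K$ with equality at $\rho_0$. Fix $z\in A$ and put $\psi(y)=F(\delta_y-\delta_z)$. Testing with the flow of a single curve shows that $\psi$ is dominated by $L_K$. Let $p$ be the field given by Theorem 3.7.

The formula for $F$ holds for segments, and by continuity for the flows $\sum a_is_i$. Two flows with the same boundary define vector measures whose difference is divergence-free. The integral of $p$ against this difference is $\int\Delta_\gamma\psi\,d\Lambda$. The latter expression vanishes for smooth functions in place of $\psi$, and hence for $\psi$ by uniform approximation. ∎

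In [12, Theorem 4.1] the hyperplane is a limit of integrals. Here it is the integral of one function, and a flow attains $Q_K(\rho_0)$ exactly when it has boundary $\rho_0$ and is concentrated on the set where $p(y)\cdot v=L_K(y,v)$.

The cube may be replaced by $\mathbb R^d$ in Theorem 3.7. Take cubes $A_j$ increasing to $\mathbb R^d$, obtain a field $p_j$ on each, and use $p_j$ on $A_j\setminus A_{j-1}$. The result is exact, because a curve and its projection onto $A_j$ have the same derivative almost everywhere on the set where they agree. Theorems 4.1 and 4.2 therefore hold in $\mathbb R^d$ when $\Gamma$ is bounded.

Without calmness, the supremum of the bounds given by verification fields is $\lim_{K\to\infty}V_K(y_0)$, by Theorem 4.1. We do not assert that this limit equals $V(y_0)$ for all Borel data.

## Appendix I: Proof of Lemma 3.3

We prove a version with variable scales, which is needed again in Appendix III.

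**Lemma A1.** *Let $\psi$ be Lipschitz on $A$. Let $\delta_0=1$, and let $\delta_j$ be $1$-Lipschitz functions with $0\le\delta_j\le\delta_{j-1}/2$. Put $G_j=\{\delta_j>0\}$. For $j\ge1$ let $\phi_j$ be locally $M$-Lipschitz on $G_{j-1}$ and $C^1$ on $G_j$, and assume that*

(a) *$|\phi_j-\psi|\le\delta_{j-1}/j$ on $G_{j-1}$;*

(b) *$|\nabla\phi_j(z)-\nabla\phi_j(y)|\le1/j$ whenever $|z-y|<\delta_j(y)$.*

*Then, for every curve $\gamma$,*
$$\frac1N\sum_{j=1}^N\nabla\phi_j(\gamma)\cdot\dot\gamma\to(\psi\circ\gamma)'\qquad\text{almost everywhere on }\gamma^{-1}\Big(\bigcap_jG_j\Big).$$

*Proof.* Every curve is an arc-length curve composed with a nondecreasing absolutely continuous function. The derivative of that function vanishes almost everywhere on the preimage of a null set. We may therefore assume that $\gamma$ is $1$-Lipschitz on $[0,1]$.

Call a half-open dyadic interval $I\subset[0,1)$ *$j$-small* if $|I|<\min_{\bar I}\delta_j\circ\gamma$. The maximal $j$-small intervals partition $O_j=[0,1)\cap\gamma^{-1}(G_j)$. Each has a parent that is not $j$-small, so
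$$\delta_j\circ\gamma\le4|I|\quad\text{on the closure of a maximal }j\text{-small interval }I. \tag{A2}$$

Let $\mathcal F_j$ consist of the Borel sets that contain or miss each maximal $j$-small interval. These $\sigma$-algebras increase with $j$. The conditional expectation $\mathbb E_j$ averages over each maximal $j$-small interval and is the identity off $O_j$.

Put $X_j=((\phi_j-\psi)\circ\gamma)'$ on $O_{j-1}$ and $X_j=0$ elsewhere. These functions are uniformly bounded. Integrating over a maximal $(j-1)$-small interval, and using (a) and (A2), gives
$$|\mathbb E_{j-1}X_j|\le8/j.$$
The functions $\mathbb E_jX_j-\mathbb E_{j-1}X_j$ are uniformly bounded martingale differences. By $L^2$ martingale convergence and Kronecker's lemma, their arithmetic means tend to zero almost everywhere. The same is therefore true of the means of $\mathbb E_jX_j$.

Now let $s\in\bigcap O_j$ be a Lebesgue point of $\dot\gamma$ and $(\psi\circ\gamma)'$. Let $I_j$ be the maximal $j$-small interval containing $s$, so that $|I_j|<2^{-j}$. By (b),
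$$|\mathbb E_jX_j(s)-X_j(s)|\le\frac1j+\frac1{|I_j|}\int_{I_j}\Big(M|\dot\gamma(r)-\dot\gamma(s)|+|(\psi\circ\gamma)'(r)-(\psi\circ\gamma)'(s)|\Big)dr.$$
The right side tends to zero. Thus the means of $X_j$ tend to zero almost everywhere on $\bigcap O_j$, as asserted. ∎

To prove Lemma 3.3, take the $\delta_j$ to be positive constants. Given $\delta_{j-1}$, choose the next member of the subsequence to satisfy (a). Then choose $\delta_j$ to satisfy (b), by uniform continuity of its gradient. Lemma A1 gives the convergence.

Every Borel selection from $\operatorname{core}(\nabla\psi^N(y))$ is consequently exact, with potential $\psi$. The point of least norm in a compact convex set depends continuously on that set in the Hausdorff metric. The point of least norm in the core is thus the iterated limit, first in $N$ and then in $m$, of the points of least norm in
$$\operatorname{co}\{\nabla\psi^m(y),\dots,\nabla\psi^N(y)\}.$$
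The latter are continuous functions of $y$, so the field is of Baire class at most two. ∎

## Appendix II: Proof of Lemma 3.4

**Lemma A3.** *Let $F_k(y,v)$ be Borel and sublinear in $v$, with*
$$b\cdot v+a|v|\le F_k(y,v)\le K|v|$$
*for a fixed vector $b$ and a fixed $a>0$. Let $\psi$ be continuous. Suppose that*
$$\liminf_k\int_0^1F_k(\gamma_k,\dot\gamma_k)\,ds\ge\Delta_\gamma\psi \tag{A4}$$
*whenever the curves $\gamma_k$ have a common Lipschitz constant and converge uniformly to $\gamma$. Then there are functions $\psi_k$, dominated by $F_k$, that converge uniformly to $\psi$.*

*Proof.* Set
$$\psi_k(y)=\inf\Big\{\psi(\gamma(0))+\int_0^1F_k(\gamma,\dot\gamma)\,ds:\ \gamma(1)=y\Big\}.$$
This function is finite, dominated by $F_k$, and at most $\psi$. If convergence were not uniform, there would be $\varepsilon>0$ and, for infinitely many $k$, curves with
$$\int F_k(\gamma_k,\dot\gamma_k)\,ds\le\Delta_{\gamma_k}\psi-\varepsilon.$$
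The lower bound on $F_k$ bounds their lengths. After parametrization at constant speed, a subsequence converges uniformly. This contradicts (A4). ∎

Let $E\subset Z$ be compact. Call $b\in B_K$ *strict at $y$* if $b\cdot v<c$ whenever $(y,v,c)\in E$. By compactness, this is an open condition on $(y,b)\in A\times B_K$. Convex combination with $p_*$ shows that the strict vectors are dense in $C_E(y)$. In particular, $L_E$ is lower semicontinuous.

Define the compact sets
$$E_k=\{(z,v,c)\in Z:\ (y,v,c)\in E\text{ for some }y\text{ with }|y-z|\le1/k\}.$$
All the sets $C_{E_k}(z)$ contain one fixed ball about $p_*$. So $F_k=L_{E_k}$ satisfies the bounds of Lemma A3.

To verify (A4), let $\gamma_k\to\gamma$ as there, and let $\varepsilon>0$. From a countable dense subset of $B_K$, choose measurably a vector $b(s)$ that is strict at $\gamma(s)$ and satisfies
$$b(s)\cdot\dot\gamma(s)\ge L_E(\gamma(s),\dot\gamma(s))-\varepsilon$$
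almost everywhere. By openness, $b(s)\in C_{E_k}(\gamma_k(s))$ for all large $k$, depending on $s$. Apply Fatou's lemma to the uniformly bounded functions $F_k(\gamma_k,\dot\gamma_k)-b\cdot\dot\gamma_k$. Since $\dot\gamma_k\to\dot\gamma$ weak-star in $L^\infty$, we get
$$\liminf_k\int F_k(\gamma_k,\dot\gamma_k)\,ds\ge\int b\cdot\dot\gamma\,ds\ge\Delta_\gamma\psi-\varepsilon.$$

Lemma A3 now gives $\psi_k\to\psi$ with $\nabla\psi_k(z)\in C_{E_k}(z)$ almost everywhere. If $|y-z|\le1/k$, then $C_{E_k}(z)\subset C_E(y)$. Hence $\nabla M_\varepsilon\psi_k(y)\in C_E(y)$ for every $y$, provided $\varepsilon\operatorname{diam}A\le1/k$. The functions
$$(1-\theta)M_\varepsilon\psi_k+\theta\,p_*\cdot y,$$
with $k$ large and $\varepsilon,\theta>0$ small, are the required approximants. ∎

## Appendix III: Proof of Lemma 3.5

In this appendix, take $K$ so large that $C\subset B_K$ and every $\psi_k$ is $K$-Lipschitz. For a Borel set $T\subset A$, put
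$$F_T(y,v)=\begin{cases}\sigma_C(v),&y\in T,\\ K|v|,&y\notin T.\end{cases}$$
These functions decrease as $T$ increases. They satisfy the bounds of Lemma A3, because $C$ contains a ball. By hypothesis, $\psi_k$ is dominated by $F_{S_k}$.

**(a) Enlarging a compact set.** Let $\phi$ be dominated by $F_T$, and let $R\subset T$ be compact. Put $W_i=\{y:\operatorname{dist}(y,R)<1/i\}$. We show that $\phi$ is a uniform limit of functions dominated by $F_{T\cup W_i}$, by checking (A4).

Let $\gamma_i\to\gamma$ as in Lemma A3. Put $H=\gamma^{-1}(R)$ and
$$r_i=F_{T\cup W_i}(\gamma_i,\dot\gamma_i)-(\phi\circ\gamma_i)'.$$
The functions $r_i$ are uniformly bounded. If $s\notin H$, then $\gamma_i(s)\notin W_i$ for large $i$. Domination by $F_T$ thus gives $\liminf r_i\ge0$ almost everywhere off $H$. By Fatou's lemma, $\liminf\int_{H^c}r_i\ge0$.

On $H$ we use $F_{T\cup W_i}\ge\sigma_C$. Both $\dot\gamma_i$ and $(\phi\circ\gamma_i)'$ converge weak-star, and $\sigma_C$ is convex. Therefore
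$$\liminf_i\int_Hr_i\,ds\ge\int_H\big(\sigma_C(\dot\gamma)-(\phi\circ\gamma)'\big)\,ds\ge0,$$
the last inequality holding because $R\subset T$. Since $\Delta_{\gamma_i}\phi\to\Delta_\gamma\phi$, (A4) follows.

**(b) Enlarging a $\sigma$-compact set.** Fix $k$ and $\varepsilon>0$, and write $S_k=\bigcup_{m\ge1}R_m$ with $R_m$ compact. Start from $u_0=\psi_k$ and $T_0=S_k$. By (a), choose successively open sets $W^m\supset R_m$ and functions $u_m$ such that
$$u_m\text{ is dominated by }F_{T_m},\qquad T_m=T_{m-1}\cup W^m,\qquad\|u_m-u_{m-1}\|\le\varepsilon2^{-m}.$$
The uniform limit $u$ is dominated by every $F_{T_m}$. It is therefore $K$-Lipschitz, with $\nabla u\in C$ almost everywhere on the open set $W=\bigcup W^m\supset S$. As $k$ and $\varepsilon$ are arbitrary, functions $u$ with these properties approximate $\psi$ uniformly.

**(c) Patching.** We use a standard partition of unity construction; compare [6] and [8]. Let $G$ be open, let $e:G\to(0,\infty)$ be continuous, and let $\varepsilon>0$. Let $(\theta_i)_{i\ge1}$ be a locally finite smooth partition of unity on $G$, with compact supports in $G$. Suppose that the Lipschitz functions $u_i$ are so close to a function $u$ that
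$$\|u_i-u\|\le\min_{\operatorname{supp}\theta_i}e,\qquad\|u_i-u\|\,\|\nabla\theta_i\|\le\varepsilon2^{-i}.$$
Since $\sum\nabla\theta_i=0$, the locally Lipschitz function $w=\sum\theta_iu_i$ satisfies
$$|w-u|\le e,\qquad\Big|\nabla w-\sum\theta_i\nabla u_i\Big|\le\varepsilon \tag{A5}$$
on $G$. The second inequality holds at each point where the $u_i$ whose $\operatorname{supp}\theta_i$ contains that point are differentiable.

**(d) Smoothing near $S$.** We claim that for $0<\varepsilon\le1$ there is a $(K+1)$-Lipschitz function $\phi$ on $A$, with $\|\phi-\psi\|\le\varepsilon$, that is $C^1$ on an open set $W\supset S$ and satisfies $\operatorname{dist}(\nabla\phi,C)\le\varepsilon$ there.

Take $u$ and $W$ from (b), with $\|u-\psi\|\le\varepsilon/2$. Apply (c) with
$$G=W,\qquad e=\min\{\varepsilon/2,\operatorname{dist}(\cdot,A\setminus W)\}.$$
Let $u_i=M_{\varepsilon_i}u$, with $\varepsilon_i$ small enough for (c) and small enough that $\nabla u_i\in C$ on $\operatorname{supp}\theta_i$. Put $\phi=w$ on $W$ and $\phi=u$ elsewhere.

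The function $\phi$ is continuous, locally $(K+1)$-Lipschitz on $W$, and $K$-Lipschitz on $A\setminus W$. Splitting any segment at its first and last points outside $W$ shows that $\phi$ is $(K+1)$-Lipschitz on $A$. The other properties follow from (A5).

**(e) Construction of the field.** We construct the data of Lemma A1 inductively, with $M=K+2$, so that $G_j\supset S$ and $\operatorname{dist}(\nabla\phi_j,C)\le1/j$ on $G_j$.

Given $\delta_{j-1}$, apply (c) with
$$G=G_{j-1},\qquad u=\psi,\qquad e=\delta_{j-1}/j,\qquad\varepsilon=1/(2j).$$
Take the $u_i$ from (d), close enough to $\psi$ for (c), with tolerance at most $1/(2j)$ and associated open sets $W_i\supset S$. Let $\phi_j=\sum\theta_iu_i$ and
$$G_j=G_{j-1}\setminus\bigcup_i(\operatorname{supp}\theta_i\setminus W_i).$$
By local finiteness $G_j$ is open, and it contains $S$. The function $\phi_j$ is $C^1$ on $G_j$. By (A5), it is locally $(K+2)$-Lipschitz on $G_{j-1}$, satisfies condition (a) of Lemma A1, and has $\operatorname{dist}(\nabla\phi_j,C)\le1/j$ on $G_j$.

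Let $r_j(y)$ be the supremum of the radii $r\in[0,1]$ such that $\{z\in A:|z-y|<r\}$ lies in $G_j$ and $\nabla\phi_j$ oscillates by at most $1/j$ on this set. Then $r_j$ is $1$-Lipschitz and positive exactly on $G_j$. Setting $\delta_j=\min(r_j,\delta_{j-1}/2)$ gives condition (b) of Lemma A1 and completes the induction.

On the Borel set $G_\infty=\bigcap G_j\supset S$, let $q(y)$ be the point of least norm in the core of the sequence
$$\frac1N\sum_{j=1}^N\nabla\phi_j(y).$$
Then $q$ is Borel and takes its values in $C$. By Lemma A1, $q(\gamma)\cdot\dot\gamma=(\psi\circ\gamma)'$ almost everywhere on $\gamma^{-1}(G_\infty)$, for every curve $\gamma$. Off $G_\infty$, let $q$ equal any exact field with potential $\psi$; one exists by (3.2) and Lemma 3.3. The resulting field has the required properties. ∎

## References

1. G. Alberti, M. Csörnyei and D. Preiss, Differentiability of Lipschitz functions, structure of null sets, and other problems, *in* "Proceedings of the International Congress of Mathematicians (Hyderabad, 2010)," Vol. III, 1379–1394.
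2. G. Alberti and A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space, *Geom. Funct. Anal.* **26** (2016), 1–66.
3. L. Ambrosio and G. Dal Maso, A general chain rule for distributional derivatives, *Proc. Amer. Math. Soc.* **108** (1990), 691–702.
4. F. Camilli and A. Siconolfi, Hamilton–Jacobi equations with measurable dependence on the state variable, *Adv. Differential Equations* **8** (2003), 733–768.
5. F. H. Clarke and R. B. Vinter, Local optimality conditions and Lipschitzian solutions to the Hamilton–Jacobi equation, *SIAM J. Control Optim.* **21** (1983), 856–870.
6. M.-O. Czarnecki and L. Rifford, Approximation and regularization of Lipschitz functions: convergence of the gradients, *Trans. Amer. Math. Soc.* **358** (2006), 4467–4520.
7. G. Dal Maso and H. Frankowska, Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois–Reymond necessary conditions, and Hamilton–Jacobi equations, *Appl. Math. Optim.* **48** (2003), 39–66.
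8. A. Fathi and E. Maderna, Weak KAM theorem on non compact manifolds, *NoDEA Nonlinear Differential Equations Appl.* **14** (2007), 1–27.
9. A. S. Kechris, "Classical Descriptive Set Theory," Springer, New York, 1995.
10. H. G. Kellerer, Duality theorems for marginal problems, *Z. Wahrsch. Verw. Gebiete* **67** (1984), 399–432.
11. J. Komlós, A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.* **18** (1967), 217–229.
12. R. M. Lewis, A supporting hyperplane derivation of the Hamilton–Jacobi–Bellman equation of dynamic programming, *J. Math. Anal. Appl.* **75** (1980), 41–57.
13. P.-A. Meyer, Limites médiales, d'après Mokobodzki, *in* "Séminaire de Probabilités VII," Lecture Notes in Math. **321**, Springer, Berlin, 1973, 198–204.
14. S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows, *St. Petersburg Math. J.* **5** (1994), 841–867.
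15. R. B. Vinter and R. M. Lewis, The equivalence of strong and weak formulations for certain problems in optimal control, *SIAM J. Control Optim.* **16** (1978), 546–570.
16. R. B. Vinter, Weakest conditions for existence of Lipschitz continuous Krotov functions in optimal control theory, *SIAM J. Control Optim.* **21** (1983), 215–234.
17. R. B. Vinter, Convex duality and nonlinear optimal control, *SIAM J. Control Optim.* **31** (1993), 518–538.
18. R. B. Vinter and R. M. Lewis, A necessary and sufficient condition for optimality of dynamic programming type, making no a priori assumptions on the controls, *SIAM J. Control Optim.* **16** (1978), 571–583 (sequel to [15]).
19. L. C. Young, "Lectures on the Calculus of Variations and Optimal Control Theory," Saunders, Philadelphia, 1969.
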